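# The worst case of the dual Newton strategy on a fixed linear plant

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual Newton strategy of Frasch, Sager and Diehl solves the quadratic programs (QPs) of model predictive control with iterations whose cost is linear in the horizon length $N$. We bound the number of these iterations, in exact arithmetic, for each fixed controllable plant $(A,B)$ with positive diagonal weights. The worst case is taken over the vector data, with stage-dependent bounds and linear costs in $[-1,1]$, at a sufficiently small fixed tolerance. It is governed by the circuit imbalance $\chi_N$ of the coupling constraints. With Armijo backtracking, it has the same exponential growth rate as $\chi_N^2$. With either backtracking or exact line search, it is polynomial in $N$ if and only if $\chi_N$ is. We prove that $\chi_N$ grows at least exponentially whenever $A$ has infinitely many distinct powers. On every such plant the method can therefore take $2^{\Omega(N)}$ iterations. This happens even after a warmstart that is only one active-set change (backtracking) or three (exact line search) away from the solution.

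**Keywords** Quadratic programming · Semismooth Newton method · Model predictive control · Lower bounds · Circuit imbalance

**Mathematics Subject Classification** 90C20 · 49M15 · 90C60

## 1 Introduction

In linear model predictive control (MPC), the plant and the weights are chosen once, and a solver is then called on a long sequence of QPs that differ in their vector data. Its user needs to know how the solver can behave on this particular plant. We study that question for problems of the form

$$\min_z\ \tfrac12 z^\top Hz+g^\top z \tag{P1}$$

$$\text{s.t. } x_{k+1}=Ax_k+Bu_k+c_k,\qquad k=0,\dots,N-1, \tag{P2}$$

$$\underline z\le z\le \overline z. \tag{P3}$$

Here $z=(x_0,u_0,\dots,u_{N-1},x_N)\in\mathbb R^d$ collects the states $x_k\in\mathbb R^n$ and the inputs $u_k\in\mathbb R^{n_u}$. The Hessian is $H=\operatorname{diag}(Q,R,\dots,Q,R,P)$, with diagonal $Q,R,P\succ0$. The matrices $A,B,Q,R,P$ are fixed. The horizon $N$ and the vector data $g,c,\underline z,\overline z$ vary. Bounds may depend on the stage, and a variable, such as the initial state, is fixed by giving it equal bounds.

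The dual Newton strategy [7, 8], which builds on [10], dualizes (P2) and maximizes the resulting piecewise quadratic function by Newton's method with a line search. Problem (P) belongs to the class supported by its implementation qpDUNES. Frasch, Sager and Diehl [8] prove finite termination for exact line search under the linear independence constraint qualification (LICQ). They also show that one step suffices once the optimal active set is known, and that the Newton system can be solved in parallel time $O(\log N)$. They give no bound on the number of iterations.

Related methods are understood to a similar extent. Finite termination is known for other piecewise quadratic problems [10, 11]. A globalized Newton-min method can need linearly many iterations [4]. The iteration count of the primal-dual active-set strategy on obstacle problems grows with the mesh resolution, for reasons analyzed in [13]. Exponential lower bounds for classical active-set methods, such as [1], use specially constructed polytopes. We are not aware of an earlier superpolynomial lower bound for the dual Newton strategy on a fixed plant.

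In this paper the constraint matrix is prescribed, and we only choose the vector data. We bound the worst-case iteration count from both sides in terms of the circuit imbalance $\chi_N$ of (P2), a condition measure from linear programming [3, 5, 15]. For every controllable plant, normalized data and a small fixed tolerance, Theorems 2 and 7 give:

| Step size rule | Lower bound | Upper bound |
|---|---|---|
| Backtracking | $\Omega(\chi_{N-2n-1}^{2})$ | $O(N^3\chi_N^2)$ |
| Exact line search | $\Omega(\chi_{\lfloor (N-1)/3\rfloor-2n}^{1/2})$ | $O(N^3\chi_N^2)$ |

Exponential circuit imbalance has been established for particular formulations, for instance in [2]. Theorem 10 shows that it holds for every controllable plant whose matrix $A$ has infinitely many distinct powers. Finite termination thus cannot be improved to a polynomial bound on any such plant, including the double integrator used as a benchmark in [8]. The hard instances satisfy the LICQ, and their slow iterations never require regularization. They also delimit the warmstarting capability of the method (Corollary 8).

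## 2 Method description and complexity measure

We write (P2) as $\mathcal C_Nz+c=0$. The matrix $\mathcal C_N$ has full row rank, and its columns are denoted by $a_1,\dots,a_d$. The diagonal entries $h_j$ of $H$ lie between the extreme diagonal entries $h_{\min}$ and $h_{\max}$ of $Q,R,P$. Norms without a subscript are Euclidean.

### 2.1 The dual Newton iteration

The dual function

$$f(\lambda)=\min_{\underline z\le z\le\overline z}\ \tfrac12z^\top Hz+g^\top z+\lambda^\top(\mathcal C_Nz+c)$$

is concave, piecewise quadratic and continuously differentiable. The minimizer $z_j(\lambda)$ is the projection of $-(g_j+a_j^\top\lambda)/h_j$ onto $[\underline z_j,\overline z_j]$. The gradient and the Newton matrix are

$$G(\lambda)=\mathcal C_Nz(\lambda)+c,\qquad M_F=\sum_{j\in F}\frac{a_ja_j^\top}{h_j},$$

where $F$ indexes the components of $z(\lambda)$ that are not at a bound [8, Sect. 3.3]. The treatment of weakly active bounds does not affect our results.

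The method stops when $\|G(\lambda)\|\le\varepsilon$. Otherwise it computes $\Delta\lambda=\tilde M^{-1}G(\lambda)$, where $\tilde M=M_F$ if this matrix is nonsingular, and $\tilde M=M_F+\gamma I$ with a fixed $\gamma>0$ if it is singular. The next iterate is $\lambda+\alpha\Delta\lambda$. We consider two rules for $\alpha$:

- **(E)** Exact line search: $\alpha$ maximizes $f(\lambda+\alpha\Delta\lambda)$ over $[0,1]$.
- **(B)** Backtracking: for fixed $\tau\in(0,1)$ and $\sigma\in(0,\frac12]$, $\alpha$ is the largest of $1,\tau,\tau^2,\dots$ with $f(\lambda+\alpha\Delta\lambda)\ge f(\lambda)+\sigma\alpha\, G(\lambda)^\top\Delta\lambda$.

Rule (E) is the one analyzed in [8], and (B) is the Armijo form of the backtracking suggested there. By concavity, the step sizes that pass the test in (B) form an interval with left endpoint $0$.

### 2.2 Worst-case iteration counts

**Definition 1** An instance of (P) is *normalized* if it is feasible and all entries of $g,\underline z,\overline z$ lie in $[-1,1]$. We denote by $T^E_N(\varepsilon)$ and $T^B_N(\varepsilon)$ the largest number of steps taken from $\lambda=0$ on a normalized instance, under rules (E) and (B) respectively.

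Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $A,B,Q,R,P,\gamma,\sigma,\tau$, but not on $N$.

### 2.3 Circuit imbalance of the coupling constraints

A *basis* is an index set $\mathcal B$ whose columns form a nonsingular square submatrix $\mathcal C_{N,\mathcal B}$. A *trajectory* is a vector in the kernel of $\mathcal C_N$.

**Definition 2** The *circuit imbalance* $\chi_N\ge1$ is the largest modulus of an entry of $\mathcal C_{N,\mathcal B}^{-1}\mathcal C_N$, taken over all bases $\mathcal B$.

Equivalently, $\chi_N$ is the largest ratio between the moduli of two nonzero entries of a trajectory with minimal support [5, Proposition 3.1].

**Lemma 1** *The sequence $\chi_N$ is nondecreasing. If the columns indexed by $F$ are linearly independent, then every trajectory satisfies*

$$\|z\|_\infty\le\chi_N\sum_{j\notin F}|z_j|. \tag{1}$$

*Proof* Adding the columns of $x_{N+1}$ to a basis of $\mathcal C_N$ gives a block triangular basis of $\mathcal C_{N+1}$. The coefficients of the old columns on the old basis columns do not change, so $\chi_{N+1}\ge\chi_N$. For (1), extend $F$ to a basis $\mathcal B$ and use $z_{\mathcal B}=-\sum_{j\notin\mathcal B}z_j\,\mathcal C_{N,\mathcal B}^{-1}a_j$. □

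## 3 An upper bound on the number of iterations

The upper bound combines Definition 2 with the usual sufficient increase argument for line search methods [12].

**Theorem 2** *For every plant and every $\varepsilon>0$, both $T_N^E(\varepsilon)$ and $T_N^B(\varepsilon)$ are $O(N^3\chi_N^2/\varepsilon^2)$.*

*Proof* Let $\bar M=\mathcal C_NH^{-1}\mathcal C_N^\top$ and $\Lambda=(1+\|A\|+\|B\|)^2/h_{\min}$. Then $M_F\preceq\bar M\preceq\Lambda I$ for all $F$.

If $M_F$ is nonsingular, then $F$ contains a basis $\mathcal B$. Since $\|\mathcal C_{N,\mathcal B}^{-1}\mathcal C_N\|\le d\chi_N$,

$$\bar M\preceq \frac{d^2\chi_N^2}{h_{\min}}\,\mathcal C_{N,\mathcal B}\mathcal C_{N,\mathcal B}^\top\preceq\frac{h_{\max}}{h_{\min}}d^2\chi_N^2\,M_F .$$

If $M_F$ is singular, then $\bar M\preceq(\Lambda/\gamma)\tilde M$. Hence $\bar M\preceq\Theta\tilde M$ in every iteration, for some $\Theta\ge1$ with $\Theta=O(N^2\chi_N^2)$.

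Put $D=G(\lambda)^\top\Delta\lambda$. Before termination $D\ge\varepsilon^2/(\Lambda+\gamma)$, and

$$f(\lambda+\alpha\Delta\lambda)-f(\lambda)\ge\alpha(1-\Theta\alpha/2)D .$$

Rule (E) therefore gains at least $D/(2\Theta)$. Every $\alpha\le1/\Theta$ passes the test in (B), so that rule gains at least $\sigma\tau D/\Theta$.

On a normalized instance $f(0)\ge-d$, and $f\le d(1+h_{\max}/2)$ by weak duality. The total gain is thus $O(N)$, and the claim follows. □

## 4 Slow Newton iterations on a model function

Our lower bounds exploit the fact that all stages share one step size. We first exhibit this effect on a separable function of at most four variables. For $w>0$ let

$$\psi(t)=\frac{t^2}2+\begin{cases}t^2/(2w),&|t|\le w,\\ |t|-w/2,&|t|>w.\end{cases}$$

For $m\le3$ and weights $\eta_p>0$, consider the minimization of

$$\Phi(v)=\frac{v_0^2}{2}+\sum_{p=1}^m\eta_p\,\psi(v_p),$$

with the step size rules applied to $-\Phi$. If $|v_p|>w$ for all $p\ge1$, the Newton direction is

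$$\Delta v_0=-v_0,\qquad \Delta v_p=-(v_p+\operatorname{sgn}v_p). \tag{2}$$

We will make the coordinates $v_p$ jump over $[-w,w]$ without landing in it. The steps then stay short, and $v_0$ hardly moves.

**Definition 3** Suppose $\eta_pw\le1$ for all $p$. A *slow run of length $K$* is a sequence $v^0,\dots,v^K$ of Newton iterates for $\Phi$, each of which satisfies

$$v_0^2\ge\tfrac12,\qquad |v_p|>w\quad(1\le p\le m), \tag{3a}$$

$$v_0^2\le1,\qquad \eta_pv_p^2\le16w\quad(1\le p\le m). \tag{3b}$$

Under rule (B) we also require that each step rejects a trial point, and that the last rejected trial point satisfies (3b).

### 4.1 Backtracking

**Lemma 3** *For all sufficiently small $w$, rule (B) has a slow run of length $\Omega(1/w)$ with $m=1$.*

*Proof* Define $\eta=\eta_1>0$ by $(1-\sigma)(1+1/\eta)=(3-\tau)/2$. Choose $\theta\in(0,\frac14)$ such that

$$1<(1-\sigma)(1+s/\eta)<2-\tau\qquad\text{for all } s\in[1-2\theta,1]. \tag{4}$$

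Let $\alpha_*$ be the power of $\tau$ in $[2w,2w/\tau)$, and put $t=\alpha_*/(2-\alpha_*)>w$.

Consider a point with $|v_1|=t$ and $s:=v_0^2\in[1-2\theta,1]$. A step $\alpha\ge\alpha_*$ reverses the sign of $v_1$ and changes its modulus to

$$t'=\alpha(1+t)-t=\frac{2\alpha-\alpha_*}{2-\alpha_*}\ge t .$$

With $D=\eta(1+t)^2+s$ we obtain

$$\Phi(v+\alpha\Delta v)-\Phi(v)=-\alpha(1-\alpha/2)D+2\eta t'.$$

The step is therefore accepted if and only if

$$2t'/\alpha\le(1-\sigma-\alpha/2)\big((1+t)^2+s/\eta\big).$$

As $w\to0$, the left-hand side tends to $1$ for $\alpha=\alpha_*$, and to $2-\tau$ for $\alpha=\alpha_*/\tau$. In both cases the right-hand side tends to the middle term of (4), uniformly in $s$. For small $w$, rule (B) thus rejects $\alpha_*/\tau$ and all larger steps, and accepts $\alpha_*$. After this step $|v_1|=t$ again, and $s$ has decreased by at most $2\alpha_*$.

Start with $v_1=t$ and any $v_0^2\in[1-\theta,1]$. The argument then applies for $\lfloor\theta\tau/(4w)\rfloor$ steps. At the iterates and at the last rejected trial points $|v_1|=O(w)$, so Definition 3 is met for small $w$. □

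### 4.2 Exact line search

To defeat an exact line search we let $(v_1,v_2)$ travel around a square. Iterates that circle a polygon are a known device in counterexamples for line search methods [9, 14]. Here the square shrinks slowly. A third coordinate changes sign in every step and almost cancels the contribution of $v_0$ to the directional derivative.

**Lemma 4** *For all sufficiently small $w$, rule (E) has a slow run of length $\Omega(w^{-1/4})$ with $m=3$.*

*Proof* Let $\delta$ be the power of two with $w<\delta^4\le16w$, and assume $\delta\le1/20$. Set $\eta_1=\eta_2=\delta^{-2}$, $\eta_3=1$ and $K=\lfloor1/(20\delta)\rfloor$. Start from

$$v_1=2\delta^4,\qquad v_2=\delta^3,\qquad v_3=\delta^3/2,\qquad v_0^2\in[1-5\delta^2,\,1-4\delta^2].$$

At an iterate, let $r$ and $y$ be the smaller and the larger of $|v_1|,|v_2|$, and let $t=|v_3|$ and $s=v_0^2$. We claim that iterate $i\le K$ satisfies

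$$\begin{aligned}&\delta^4\le r\le3\delta^4, &&\delta^3-7i\delta^4\le y\le\delta^3,\\ &|t-y/2|\le2i\delta^4,\qquad &&1-5\delta^2-2i\delta^3\le s\le1-4\delta^2.\end{aligned} \tag{5}$$

Since $i\delta\le1/20$, these inequalities imply

$$w<r<y,\qquad w<0.225\,\delta^3\le t\le\delta^3,\qquad s\ge1-5.1\,\delta^2. \tag{6}$$

Thus (5) yields all requirements of Definition 3. It holds for $i=0$. Assume it for some $i<K$, write $\beta=1-\alpha$, and define

$$r'=y-\alpha(1+y),\qquad y'=\alpha(1+r)-r,\qquad t'=\alpha(1+t)-t,\qquad s'=\beta^2s .$$

Let $\mathcal I\subset(0,\delta^3)$ be the interval of those $\alpha$ for which $\delta^4\le r'\le3\delta^4$.

We first show that every $\alpha\in\mathcal I$ preserves (5). Substitution verifies

$$y-y'=r+r'+\alpha(y-r),$$

$$t'-\frac{y'}2=-\Big(t-\frac y2\Big)+\frac{r-r'}2+\alpha\Big(t-\frac{r+y}2\Big).$$

On $\mathcal I$ this gives $0\le y-y'\le7\delta^4$ and $|t'-y'/2|\le|t-y/2|+2\delta^4$. Also $0\le s-s'\le2\delta^3$. Hence $(r',y',t',s')$ satisfies (5) with $i+1$ in place of $i$, and therefore (6).

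By (2), these numbers describe the point $v+\alpha\Delta v$. The coordinate of modulus $y$ keeps its sign and gets modulus $r'$. The coordinates of moduli $r$ and $t$ change sign and get moduli $y'$ and $t'$.

It remains to show that the exact step lies in $\mathcal I$. On $\mathcal I$ we have

$$\delta^2\frac{d}{d\alpha}\Phi(v+\alpha\Delta v)=(1+r)(1+y')-(1+y)(1+r')+E,$$

where $E=\delta^2\big((1+t)(1+t')-\beta s\big)$. Using $\beta(1+r)=1-y'$ and $\beta(1+y)=1+r'$, we obtain

$$\beta\delta^2\frac{d}{d\alpha}\Phi(v+\alpha\Delta v)=\beta E-2r'-r'^2-y'^2. \tag{7}$$

From (5), (6) and $s'\le\beta s\le s$ it follows that

$$4\delta^4\le E\le\delta^2(3\delta^3+5.1\,\delta^2)<6\delta^4 .$$

At the left endpoint of $\mathcal I$ we have $r'=3\delta^4$, so (7) is negative. At the right endpoint $r'=\delta^4$, and (7) is at least $4(1-\delta^3)\delta^4-2\delta^4-\delta^8-\delta^6>0$. By strict convexity the exact step lies in $\mathcal I$, which completes the induction. □

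## 5 Lower bounds for every controllable plant

Throughout this section $(A,B)$ is controllable. We reproduce $\Phi$ inside the dual function by placing its coordinates in separate parts of the horizon.

### 5.1 Partition of the horizon

Let $m\in\{1,3\}$ and $L\ge1$, put $\ell=L+2n$, and suppose that $m\ell<N$ and $\chi_L>1$. Choose a basis $\mathcal B$ of $\mathcal C_L$ and a column $j\notin\mathcal B$ that attain $\chi_L$.

We divide the first $m\ell$ coupling constraints into $m$ *segments* of $\ell$ constraints each, and call the remaining constraints the *tail*. The *core* of the first segment consists of the variables $x_n,u_n,\dots,u_{n+L-1},x_{n+L}$, which we identify with the columns of $\mathcal C_L$. The other cores are its translates by multiples of $\ell$. Each variable receives one of three roles:

- The states $x_0,x_\ell,\dots,x_{m\ell}$ and the core variables outside $\mathcal B\cup\{j\}$ are *fixed*.
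- The copy $j_p$ of $j$ in segment $p$ is a *switch*.
- All other variables are *free*. They form the set $F$.

Let $j_0\in F$ be the index of the first component of $x_N$.

**Lemma 5** *The matrix $M:=M_F$ is positive definite, and $a_{j_p}^\top M^{-1}a_{j_{p'}}=0$ for $0\le p<p'\le m$. The numbers $q_p:=a_{j_p}^\top M^{-1}a_{j_p}$ satisfy*

$$q_0\le h_{\max},\qquad q:=q_1=\dots=q_m\ge h_{\min}\chi_L^2 .$$

*Proof* The column of a free variable or a switch is supported in a single segment or in the tail. So $M$ is block diagonal, with $m$ equal blocks and one tail block. The tail block is nonsingular because $x_{m\ell+1},\dots,x_N$ are free.

Take any right-hand side for the equations of a segment. The $L$ equations inside the core can be solved with the variables in $\mathcal B$. This determines the states at both ends of the core. The $n$ equations before the core, and the $n$ equations after it, then each ask for a transfer between two given states in $n$ steps. Controllability provides these transfers using free variables only. The free columns therefore have full row rank, and $M\succ0$. The orthogonality relations and $q_1=\dots=q_m$ follow from the block structure.

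Finally,

$$q_p=\min\Big\{\sum_{l\in F}h_l\zeta_l^2\ :\ \sum_{l\in F}\zeta_la_l=a_{j_p}\Big\}.$$

Since $j_0\in F$, this gives $q_0\le h_{\max}$. For $p\ge1$, the equations inside the core force $\zeta_{\mathcal B}$ to be the expansion of column $j$ of $\mathcal C_L$ in the basis $\mathcal B$. That expansion has an entry of modulus $\chi_L$. □

### 5.2 Embedding of the model function

Define

$$w=\frac{h_{j_1}}q\le\frac{h_{\max}}{h_{\min}\chi_L^2},\qquad \omega=\min\Big\{\frac{h_{\min}}4,\frac1{16h_{\max}}\Big\},\qquad \varepsilon_0=\frac12\sqrt{\frac{\omega}{h_{\max}}}. \tag{8}$$

Note that $\varepsilon_0<1$ depends only on the weights.

**Lemma 6** *Let $w\le1/48$, and let $v^0,\dots,v^K$ be a slow run for these values of $w$ and $m$ under one of the two rules. Then there are a normalized instance with $g=0$ and $c=0$, whose solution satisfies the LICQ, and a point $\lambda^0$ such that:*

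1. *under the same rule, the iterates $\lambda^0,\dots,\lambda^K$ all have Newton matrix $M$ and satisfy $\|G(\lambda^i)\|>\varepsilon_0$;*
2. *$|a_l^\top\lambda^0|\le1$ for every free variable and every switch $l$.*

*Proof* Put $\eta_0=1$ and $J_p=\sqrt{\omega\eta_p/q_p}$ for $0\le p\le m$. Give the fixed variables the range $\{0\}$, the free variables the range $[-1,1]$, and switch $p$ the range $[-J_p,J_p]$. For $p\ge1$ we have $J_p^2=\omega\eta_pw/h_{j_1}\le1$, so the instance is normalized. Its solution is $z=0$. Only the fixed variables are at a bound there, so Lemma 5 gives the LICQ.

Consider the linear map

$$\lambda(v)=\sum_{p=0}^mJ_pv_p\,M^{-1}a_{j_p}.$$

Suppose $v$ satisfies (3b). By Lemma 5,

$$\sum_{l\in F}\frac{(a_l^\top\lambda(v))^2}{h_l}=\lambda(v)^\top M\lambda(v)=\omega\sum_{p=0}^m\eta_pv_p^2\le2\omega. \tag{9}$$

For $l\in F$, (8) and (9) give $|a_l^\top\lambda(v)|\le1$ and $|a_l^\top\lambda(v)|<h_l$. The second inequality shows that all free variables lie strictly between their bounds near $\lambda(v)$. For a switch we have $a_{j_p}^\top\lambda(v)=qJ_pv_p$, whose square is $\omega q\eta_pv_p^2\le16\,\omega h_{\max}\le1$. With $\lambda^0=\lambda(v^0)$, this proves statement 2.

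The fixed variables contribute nothing to $-f$, and near $\lambda(v)$ the free variables contribute $\frac12\lambda^\top M\lambda$. Switch $p$ contributes

$$\max_{|\zeta|\le J_p}\Big(-qJ_pv_p\,\zeta-\tfrac12h_{j_1}\zeta^2\Big)=\omega\eta_p\Big(\psi(v_p)-\frac{v_p^2}2\Big),$$

and it is at a bound exactly when $|v_p|\ge w$. In a neighborhood of every $v$ that satisfies (3b) we therefore have

$$f(\lambda(v))=-\omega\,\Phi(v),\qquad G(\lambda(v))=-J_0v_0\,a_{j_0}-\sum_{p=1}^mJ_p\psi'(v_p)\,a_{j_p}. \tag{10}$$

If (3a) holds as well, the Newton matrix is $M$, and $M^{-1}G(\lambda(v))=\lambda(\Delta v)$ with $\Delta v$ from (2).

The step sizes also agree. Under (E), (10) shows that $f$ is stationary along the search line at $\lambda(v^{i+1})$, and strictly concave along it near that point. As $f$ is concave, this point is the unique maximizer on the line. Under (B), (10) holds at the accepted point and at the last rejected one, and concavity excludes all larger steps. By induction, $\lambda^i=\lambda(v^i)$ for $i\le K$.

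Finally, $a_{j_0}$ is a unit vector whose support is disjoint from those of the switch columns. Hence $\|G(\lambda^i)\|\ge J_0|v_0^i|\ge\sqrt{\omega/(2h_{\max})}>\varepsilon_0$. □

**Theorem 7** *Let $(A,B)$ be controllable, $0<\varepsilon\le\varepsilon_0$ and $N\ge6n+4$. Then*

$$T^B_N(\varepsilon)=\Omega\big(\chi_{N-2n-1}^2\big),\qquad T^E_N(\varepsilon)=\Omega\big(\chi_{\lfloor(N-1)/3\rfloor-2n}^{1/2}\big).$$

*Consequently, for fixed $\varepsilon\le\varepsilon_0$, each of the two counts is polynomially bounded in $N$ if and only if $\chi_N$ is, and*

$$\limsup_{N\to\infty}\,T_N^B(\varepsilon)^{1/N}=\limsup_{N\to\infty}\,\chi_N^{2/N}.$$

*Proof* Take $m=1$ for (B) and $m=3$ for (E), and put $L=\lfloor(N-1)/m\rfloor-2n$.

If $\chi_L$ exceeds a suitable constant, then $w=O(\chi_L^{-2})$ is small enough for Lemmas 3, 4 and 6. These give the required number of steps from $\lambda^0$. Now set $g_l=a_l^\top\lambda^0$ for all variables that are not fixed. The instance stays normalized by statement 2 of Lemma 6. Since $c=0$, its dual function becomes $\lambda\mapsto f(\lambda+\lambda^0)$. The run from $\lambda=0$ is thus a translate of the slow one.

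If $\chi_L$ does not exceed that constant, it suffices to exhibit one step. The instance with $g=0$, all ranges $[-1,1]$, $c_{N-1}$ a coordinate vector and all other $c_k=0$ is normalized and has $\|G(0)\|=1>\varepsilon_0$.

The two consequences follow by comparison with Theorem 2. □

### 5.3 Warmstarts

If the initial guess has the optimal active set and a nonsingular Newton matrix, one step solves the problem (cf. [8, Lemma 8]). A parametric active-set method [6] extends this property, since it needs one further step for each active-set change between two consecutive QPs. The dual Newton strategy has no such extension.

**Corollary 8** *Let $(A,B)$ be controllable and $\varepsilon\le\varepsilon_0$. Let $m$ and $L$ be as in the proof of Theorem 7, with $\chi_L$ sufficiently large. There are two normalized instances, differing only in at most $2m+1$ of the vectors $c_k$, such that:*

1. *along the line segment between them the LICQ holds, and the optimal active set changes only by the release of $m$ bounds;*
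2. *started from the dual solution of the first instance, the method takes $\Omega(\chi_L^2)$ steps on the second under (B), where $m=1$, and $\Omega(\chi_L^{1/2})$ steps under (E), where $m=3$.*

*Proof* The second instance is that of Lemma 6. Let $G$ be its dual gradient, and replace $c=0$ by $c(t)=-tG(\lambda^0)$ for $t\in[0,1]$. By (10), at most $2m+1$ blocks of $c(t)$ are nonzero.

Define $v(t)$ by $v_0(t)=tv_0^0$ and $\psi'(v_p(t))=t\psi'(v_p^0)$. Each $|v_p(t)|$ increases strictly from $0$ to $|v_p^0|$, so $v(t)$ satisfies (3b). By (10), $\lambda(v(t))$ is the dual solution for $c(t)$. The free variables stay off their bounds, which gives the LICQ. As $t$ decreases from $1$ to $0$, each switch leaves its bound exactly once. The first instance is the one with $t=1$, whose dual solution is $\lambda^0$. □

*Remark 1* The fixed variables other than $x_0$ need not be modeled as equalities. Giving them the range $[0,1]$ and a large positive linear cost leaves $f$ unchanged on any prescribed bounded set. The slow runs persist, although $g$ need no longer be normalized.

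## 6 Growth in the horizon length

We now show that $\chi_N$ grows exponentially, apart from a narrow class of plants. Eigenvalues of $A$ alone do not suffice for this, since undamped mechanical systems have all of them on the unit circle. We therefore use periodic patterns of active bounds.

Let $b$ be a column of $B$, let $e$ be a coordinate vector, and let $r\ge0$ satisfy $e^\top A^rb\ne0$. Over $r+1$ steps, set all inputs to zero except the component belonging to $b$ in the first step, and require $e^\top x=0$ at the end. This determines the remaining input uniquely, and the state is multiplied by

$$S=\Big(I-\frac{A^rb\,e^\top}{e^\top A^rb}\Big)A^{r+1}. \tag{11}$$

We call $S$ a *factor of duration $r+1$*. The matrix $A$, which describes one step with zero inputs, is a factor of duration $1$.

**Lemma 9** *Let $Y$ be a product of factors with total duration $\nu$. If $Y$ has an eigenvalue $\mu$ with $|\mu|\notin\{0,1\}$, then*

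$$\chi_N=\Omega\big(\max\{|\mu|,|\mu|^{-1}\}^{N/\nu}\big).$$

*Proof* By Lemma 1 we may assume $N=k\nu$ with $k\ge n$. Repeat the pattern of $Y$ $k$ times. Let $F_0$ contain the variables, other than $x_0$, that the pattern does not set to zero. For every $x_0$, exactly one trajectory obeys the pattern, and it ends in $x_N=Y^kx_0$. In particular, the columns in $F_0$ are independent.

If $|\mu|>1$, apply (1) with $F=F_0$ and with coordinate vectors $x_0$. Every entry of $Y^k$ then has modulus at most $\chi_N$, so $|\mu|^k\le n\chi_N$.

If $0<|\mu|<1$, choose a coordinate subspace $X$ complementary to $\ker Y^n=\ker Y^k$. Form $F$ from $F_0$ by adding the components of $x_0$ that span $X$ and removing all components of $x_N$. A trajectory supported in $F$ has $x_0\in X\cap\ker Y^k=\{0\}$, so the columns in $F$ are independent.

Let $y\neq0$ be the real or imaginary part of an eigenvector for $\mu$, and let $x_0$ be its projection onto $X$ along $\ker Y^n$. Since $y$ lies in the range of $Y^n$, we have $x_0\ne0$. Moreover, $x_0$ does not depend on $k$, and $\|Y^kx_0\|_1=\|Y^ky\|_1=O(|\mu|^k)$. Now (1) gives $\|x_0\|_\infty\le\chi_N\,O(|\mu|^k)$. □

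**Theorem 10** *If $(A,B)$ is controllable and the set $\{A^t:t\ge0\}$ is infinite, then $\chi_N\ge2^{\Omega(N)}$ as $N\to\infty$.*

*Proof* Suppose that all eigenvalues of all products of factors have modulus $0$ or $1$. By Lemma 9, it suffices to deduce that $A$ has finitely many powers.

Let $V$ be the range of $A^n$. If $V=\{0\}$, then $A$ is nilpotent and we are done. Otherwise the restriction $\hat A$ of $A$ to $V$ is invertible, and $|\det\hat A|=1$ because $A$ is itself a factor. Fix $b$ and $e$, and extend the impulse response to all integer times by

$$s_t=e^\top\hat A^{\,t-n}A^nb .$$

For $t\ge n$ this equals $e^\top A^tb$.

Let $r\ge n$ with $s_r\ne0$, let $t<0$, and put $\nu=r-t$. With $S$ from (11), the matrix $Y=SA^{\nu-r-1}$ is a product of factors. On $V$, it acts as $\hat A^\nu$ followed by the projection onto $U=V\cap e^\perp$ along $A^rb$. In particular, $U$ is invariant under $Y$.

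Choose a basis of $U$ and append $A^rb$ to obtain a basis of $V$. In this basis, $Y|_U$ is obtained from $\hat A^\nu$ by deleting the last row and column. The last diagonal entry of $\hat A^{-\nu}$ is $e^\top\hat A^{-\nu}A^rb/s_r=s_t/s_r$. Cramer's rule gives

$$\frac{s_t}{s_r}=\frac{\det(Y|_U)}{\det\hat A^\nu},$$

where an empty determinant equals $1$. By our assumption, the right-hand side has modulus $0$ or $1$.

Some $s_t$ with $t<0$ is nonzero, since otherwise the Cayley–Hamilton recurrence would force $s_r=0$. Comparison with this one value shows that all nonzero $s_r$ with $r\ge n$ have the same modulus.

Thus each entry of $A^rB$ takes finitely many values as $r$ varies. The same then holds for $A^r\,[B\ \ AB\ \cdots\ A^{n-1}B]$. The controllability matrix has a right inverse, so $A^r$ takes finitely many values. □

Theorems 7 and 10 and Corollary 8 combine to our main result.

**Corollary 11** *Let $(A,B)$ be controllable, let $A$ have infinitely many distinct powers, and let $0<\varepsilon\le\varepsilon_0$. For all large $N$, both $T^E_N(\varepsilon)$ and $T^B_N(\varepsilon)$ are at least $2^{\Omega(N)}$. The same lower bound holds for a warmstart across three active-set changes under (E), and across one under (B).*

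*Remark 2* For rational $A$ and $B$, Cramer's rule and Hadamard's inequality give $\chi_N\le2^{O(N)}$. For fixed $\varepsilon$, the counts $T^E_N(\varepsilon)$ and $T^B_N(\varepsilon)$ in Corollary 11 are then $2^{\Theta(N)}$.

*Remark 3* The condition on $A$ holds whenever $A$ has an eigenvalue of modulus other than $0$ and $1$, so stability of the plant gives no protection. For a sampled system $A=\exp(\Delta A_c)$ with $A_c\ne0$, it holds for all but countably many sampling times $\Delta$, because $\{t:\exp(tA_c)=I\}$ is a discrete subgroup of $\mathbb R$.

## 7 Examples

We fix any positive diagonal weights and any $\varepsilon\in(0,\varepsilon_0]$.

### 7.1 Double integrator

The first benchmark plant of [8] is

$$A=\begin{bmatrix}1&0.01\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.01\end{bmatrix}.$$

For $e=(1,0)^\top$ we have $e^\top A^tB=10^{-4}t$. Take $r=1$ in (11). The product $Y=SA^3$ has duration $5$, rank one and trace $2-6=-4$, so $-4$ is an eigenvalue. Lemma 9 and Theorem 7 give

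$$T_N^B(\varepsilon)=\Omega(16^{N/5})=\Omega(1.74^N),\qquad T_N^E(\varepsilon)=\Omega(2^{N/15}).$$

### 7.2 Scalar plants

Let $x_{k+1}=ax_k+bu_k$ with $ab\ne0$, and put $\rho=\max\{|a|,1/|a|\}$. In the variables $a^{-k}x_k$ and $ba^{-k-1}u_k$, and after scaling the rows, the coupling matrix is totally unimodular and so has circuit imbalance $1$. Undoing the scaling gives $\chi_N=O(\rho^N)$. Lemma 9 gives the reverse bound when $\rho>1$.

Hence $T_N^B(\varepsilon)$ equals $\rho^{2N}$ up to a factor $O(N^3)$. Under either rule, the worst case is polynomial exactly when $|a|=1$.

### 7.3 Plants with finitely many powers

Both behaviors occur among the plants that Theorem 10 leaves out. Let $A=I$. If every column of $B$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere, then the same is true of $\mathcal C_N$. This matrix is totally unimodular, so $\chi_N=1$ and both counts are $O(N^3)$.

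In contrast, let $A=I$ and let $B$ have the columns $b_1=(1,1)^\top$ and $b_2=(2,1)^\top$. The product of factors $(I-b_2e_2^\top)(I-b_1e_1^\top)$ has the eigenvalue $2$, so both counts are exponential.

## 8 Conclusions and outlook

On a controllable plant with diagonal weights and normalized vector data, the circuit imbalance of the dynamics decides whether the dual Newton strategy reaches a small fixed tolerance in polynomially many iterations. It fails to do so in the worst case whenever $A$ has infinitely many powers, and a warmstart with an almost correct active set does not prevent this.

The difficulty lies in the method and can be removed at fixed tolerance. If each iteration takes the better of the Newton step and the gradient step $\lambda+G(\lambda)/\Lambda$, it gains at least $\varepsilon^2/(2\Lambda)$. Then $O(N/\varepsilon^2)$ iterations suffice from $\lambda=0$ on every normalized instance, for every plant. Similarly, the proof of Theorem 2 gives $O(N/(\gamma\varepsilon^2))$ iterations if the Newton matrix is regularized whenever its smallest eigenvalue falls below $\gamma\le1$.

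Our lower bounds concern exact arithmetic, with regularization reserved for singular matrices, and they use stage-dependent bounds. They do not cover the combination of backtracking and bisection described in [8]. Three questions remain open: the exact growth rate under rule (E), a classification of the plants with finitely many powers, and the worst case when the bounds are constant and only the initial state varies.
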